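\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}[2]{\mathrm{St}_{#1,#2}}
\newcommand{\Gr}[2]{\mathrm{Gr}_{#1,#2}}
\newcommand{\rM}{\mathcal{M}}
\newcommand{\rB}{\mathcal{B}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\ft}{\mathsf{T}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frk}{\mathfrak{k}}
\newcommand{\frp}{\mathfrak{p}}
\newcommand{\frn}{\mathfrak{n}}
\newcommand{\frs}{\mathfrak{s}}
\newcommand{\frL}{\mathfrak{L}}
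\newcommand{\ttG}{\mathtt{G}}
\newcommand{\ttK}{\mathtt{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Non-negatively curved Stiefel submersions]{Non-negatively curved submersions from Stiefel manifolds to Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deformation metrics $\sfg_\alpha$ on the Stiefel manifold $\St{p}{n}$ have non-negative sectional curvature only up to $\alpha=\frac23$ for $p=2$, and $\alpha=\frac12$ for $p\geq3$. We study how much is gained by leaving this family. Let $2\leq p\leq n-2$ and $n\geq5$. Consider all non-negatively curved metrics for which the projection to the standard Grassmannian is a Riemannian submersion and the sign changes of the columns are isometries. Their largest volume is $(4/3)^{\lfloor p/2\rfloor/2}$ times that of $\sfg_{1/2}$, and the maximizer is unique up to isometry. For $p\geq3$ all these metrics are homogeneous, and the $\OO(p)$-invariant ones are isometric to the $\sfg_\alpha$ with $\alpha\leq\frac12$. The proof rests on a theorem with no symmetry assumption: a Riemannian submersion from a closed non-negatively curved manifold onto a compact, simply connected, irreducible symmetric space of rank at least two is, as a smooth bundle, homogeneous. The same holds for the normal bundle of a soul isometric to such a space.
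\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen computed the curvature of the metrics $\sfg_\alpha$ that H\"uper, Markina and Silva Leite \cite{HMS} had introduced on the Stiefel manifold $\St{p}{n}$. He found that non-negative sectional curvature ends at $\alpha=\frac23$ when $p=2$, and at $\alpha=\frac12$ when $p\geq3$. All the $\sfg_\alpha$ project to the same metric on the Grassmannian, and $\alpha$ only sets the size of the fibres. The two thresholds therefore say how large the fibres can be made within the family.

Our aim is to find how large they can be made outside of it, when the horizontal distribution is not prescribed and the metric of the fibres may change from point to point. The problem is infinite-dimensional, but the flats of the Grassmannian reduce it to algebra. Non-negative curvature makes the horizontal distribution integrable over every flat. We show that this produces an action of a twisted current algebra, and that the action factors through a finite-dimensional quotient.

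Recall that $\St{p}{n}=\{Y\in\R^{n\times p}: Y^{\ft}Y=I_p\}$. If $(Y|Y_\perp)\in\SO(n)$, a tangent vector at $Y$ has the form $YA+Y_\perp B$ with $A$ antisymmetric, and its squared $\sfg_\alpha$-length is $\alpha\|A\|_F^2+\|B\|_F^2$. The canonical metric is $\sfg_{1/2}$. Let $\varpi$ send $Y$ to its oriented column space in the oriented Grassmannian $\Gr{p}{n}$. In the standard metric of $\Gr{p}{n}$ the image of this vector has length $\|B\|_F$. We call a Riemannian metric on $\St{p}{n}$ \emph{admissible} if its sectional curvature is non-negative and $\varpi$ is a Riemannian submersion onto the standard metric. We call it \emph{sign-invariant} if changing the sign of any one column is an isometry.

Sharp curvature bounds within the family were obtained after \cite{Nguyen} in \cite{ZS,SMAZ}. Grove and Ziller \cite{GZ} showed that a bi-invariant metric keeps non-negative curvature when it is enlarged by a factor up to $\frac43$ along an abelian subalgebra. Enlargements along other subalgebras are studied in \cite{HT,Sch,ST,KK}. In all of these results the metric is homogeneous by assumption. For vector bundles, Guijarro, Sadun and Walschap \cite{GSW} derived homogeneity over symmetric spaces from the assumption that the curvature of a connection is parallel. It is also known that a given soul has only finitely many possible normal bundles of each rank, see \cite{Tapp}. We are not aware of an earlier result that derives homogeneity of a bundle over a higher rank symmetric space from non-negative curvature alone.

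Specifically, let $2\leq p\leq n-2$ and $n\geq5$. We prove that every admissible, sign-invariant metric satisfies
$$\vol(\sfg)\leq(4/3)^{\lfloor p/2\rfloor/2}\vol(\sfg_{1/2}),$$
with equality for exactly one metric up to isometry (Theorem \ref{thm:vol}). For $p=2$ this metric is $\sfg_{2/3}$, so the threshold of \cite{Nguyen} is optimal in this class. For $p\geq3$ it is the Grove--Ziller enlargement of $\sfg_{1/2}$ along a maximal torus of $\SO(p)$. That metric is known, and our contribution is that nothing in the class does better. For $p\geq3$ we also show that every metric in the class is homogeneous (Theorem \ref{thm:main}), and that the $\sfg_\alpha$ with $\alpha\leq\frac12$ are the only admissible $\OO(p)$-invariant metrics up to isometry. Without sign-invariance we do not prove the volume bound. We still confine the horizontal distribution to a finite-dimensional family, up to diffeomorphism, and for $p=2$ we obtain a sharp bound on the harmonic mean of the fibre lengths.

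The main step holds for any compact, simply connected, irreducible symmetric space $\ttG/\ttK$ of rank at least two, with $\ttG$ simply connected. A Riemannian submersion from a closed non-negatively curved manifold onto $\ttG/\ttK$ is isomorphic, as a smooth bundle, to $\ttG\times_{\ttK}F$ (Theorem \ref{thm:hom}). The normal bundles of souls isometric to $\ttG/\ttK$ are exactly the homogeneous vector bundles (Corollary \ref{cor:soul}).

As for notation, $q=n-p$, and $\oo(n)$ is the space of antisymmetric matrices with the inner product $\langle\omega_1,\omega_2\rangle=\frac12\Tr(\omega_1^{\ft}\omega_2)$. We regard $\oo(p)$ and $\oo(q)$ as its upper and lower diagonal blocks. Elementary square matrices are written $E_{ij}$, those of $\R^{q\times p}$ are written $e_{ij}$, and $Z_{ij}=E_{ij}-E_{ji}$. The matrix $Y_0$ consists of the first $p$ columns of $I_n$. The numerator of the sectional curvature is $\hK$. Riemannian manifolds are smooth and connected.

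\section{Curvature formulas for Riemannian submersions}\label{sec:review}
Let $\varpi:\rM\to\rB$ be a Riemannian submersion. For horizontal fields $X_1,X_2$, let $\Omega(X_1,X_2)$ be the vertical part of $[X_1,X_2]$. By \cite{ONeill},
\begin{equation}\label{eq:oneill}
\hK^{\rM}(X_1,X_2)=\hK^{\rB}(\varpi_*X_1,\varpi_*X_2)-\tfrac34\|\Omega(X_1,X_2)\|^2.
\end{equation}
Let $c$ be a horizontal geodesic. Variations of $c$ through horizontal lifts of $\varpi\circ c$ give the \emph{holonomy fields} along $c$. They are the vertical fields $J$ such that $J'$ has vertical part $SJ$, where $S$ is the symmetric shape operator of the fibres in the direction $\dot c$, with the appropriate sign. If a vertical field $N$ along $c$ is orthogonal to the image of $\Omega(\dot c,\cdot)$, then $N'$ is vertical and, again by \cite{ONeill},
\begin{equation}\label{eq:mixed}
\hK^{\rM}(\dot c,N)=-\langle S'N,N\rangle-\|SN\|^2.
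\end{equation}
The next lemma is a case of Wilking's splitting of Jacobi fields \cite{Wilking}. The short proof uses the dual holonomy fields of Speran\c{c}a \cite{Speranca}.

\begin{lemma}\label{lem:parallel}
Let $\rM$ be complete and non-negatively curved, and let $N$ be a vertical field along a horizontal geodesic $c:\R\to\rM$. Assume $N$ has constant inner product with every holonomy field, and is everywhere orthogonal to the image of $\Omega(\dot c,\cdot)$. Then $N$ is a parallel holonomy field.
\end{lemma}
\begin{proof}
The assumptions give $N'=-SN$, so we may assume $u=\|N\|^2$ is positive everywhere. By \eqref{eq:mixed},
$$u'=-2\langle SN,N\rangle,\qquad u''=2\hK^{\rM}(\dot c,N)+6\|SN\|^2.$$
Hence $3u'^2\leq12u\|SN\|^2\leq2uu''$, which says that $u^{-1/2}$ is concave. A positive concave function on $\R$ is constant. Thus $u''=0$, $SN=0$ and $N'=0$.
\end{proof}

The \emph{dual leaf} of a point is the set of points joined to it by piecewise smooth horizontal curves, or equivalently by broken horizontal geodesics. By \cite{Sussmann}, dual leaves are immersed submanifolds, and their tangent spaces are spanned by smooth vector fields on $\rM$ tangent to all dual leaves. For $\rM$ closed and non-negatively curved, we use two results of Wilking \cite[Theorems 2 and 3, Proposition 6.1]{Wilking}:
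\begin{enumerate}
\item[(W1)] A geodesic orthogonal to one dual leaf is orthogonal to every dual leaf it meets.
\item[(W2)] A horizontal vector and a vector orthogonal to the dual leaf at the same point, both nonzero, span an immersed totally geodesic flat plane.
\end{enumerate}

\begin{lemma}\label{lem:leaf}
Let $\rM$ be closed and non-negatively curved, and let $L$ be a dual leaf of least dimension, with normal bundle $\nu L$. Then $\exp:\nu L\to\rM$ has dense image and commutes with the projections to $\rB$. If $N$ is a normal field along a horizontal geodesic $c$ in $L$, parallel for the normal connection, then $\exp N$ is a horizontal curve.
\end{lemma}
\begin{proof}
By (W1), geodesics normal to $L$ are vertical, so $\exp$ commutes with the projections. Extend $N(0)$ to a vertical field along $c$ having constant inner product with the holonomy fields. Holonomy preserves $L$, so this field stays normal to $L$. The values of $\Omega$ are tangent to $L$, so by Lemma \ref{lem:parallel} the field is parallel in $\rM$, and therefore equals $N$. By (W2), $\exp N$ has the same speed as $c$. It also has the same projection, so it is horizontal.

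Given $x\in\rM$, let $z$ be a nearest point of the closure of $L$. This closure is a union of dual leaves, so $x=\exp v$ with $v$ normal to the leaf through $z$. Choose vector fields tangent to all dual leaves that form a basis of the tangent space of this leaf at $z$. At points of $L$ near $z$ they are independent, and they span $TL$ because $\dim L$ is least. Hence $v$ is a limit of vectors in $\nu L$.
\end{proof}

\section{Admissible metrics on the Stiefel manifold}\label{sec:stiefel}
Throughout, $2\leq p\leq n-2$ and $n\geq5$ unless stated otherwise. For $B_1,B_2\in\R^{q\times p}$, put $\omega_i=\begin{bmatrix}0&-B_i^{\ft}\\B_i&0\end{bmatrix}$. Then
$$[\omega_1,\omega_2]=\diag(B_2^{\ft}B_1-B_1^{\ft}B_2,\ B_2B_1^{\ft}-B_1B_2^{\ft}),$$
and the curvature numerator of $\Gr{p}{n}$ at the images of $Y_\perp B_1$ and $Y_\perp B_2$ is $\|[\omega_1,\omega_2]\|^2$. We call two metrics on $\St{p}{n}$ \emph{equivalent} if one is the pullback of the other by a diffeomorphism $\Phi$ with $\varpi\circ\Phi=\varpi$. The following proposition is proved in Section \ref{sec:symmetric}.

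\begin{proposition}\label{prop:horizontal}
Let $\sfg$ be admissible, and invariant under right multiplication by a closed, possibly trivial, subgroup $\Gamma\subset\OO(p)$. There are an injective continuous homomorphism $\chi:\Gamma\to\OO(p)$, a linear map $\Theta:\oo(n)\to\oo(p)$ with abelian image, and a $\chi(\Gamma)$-invariant metric equivalent to $\sfg$ whose horizontal space at $Y$ is
\begin{equation}\label{eq:horizontal}
\{\Delta+Y\Theta(\Delta Y^{\ft}-Y\Delta^{\ft}) : \Delta\in\R^{n\times p},\ Y^{\ft}\Delta=0\}.
\end{equation}
For any distribution of this form, with $U=(Y|Y_\perp)\in\SO(n)$, the value of $\Omega$ at the two horizontal vectors given by $\Delta=Y_\perp B_1$ and $\Delta=Y_\perp B_2$ is
\begin{equation}\label{eq:Omega}
Y\bigl(B_2^{\ft}B_1-B_1^{\ft}B_2+2\Theta(U[\omega_1,\omega_2]U^{\ft})\bigr).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $2\leq p\leq n-2$ and $n\geq5$. Every admissible, sign-invariant metric on $\St{p}{n}$ is equivalent to a metric of the form
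\begin{equation}\label{eq:normal}
\|YA+Y_\perp B\|^2=\sum_{i\neq j}\alpha_{ij}A_{ij}^2+\|B\|_F^2,\qquad 0<\alpha_{ij}=\alpha_{ji}\leq\tfrac23.
\end{equation}
If $p=2$, the coefficient $\alpha_{12}$ is a function on $\St{2}{n}$. If $p\geq3$, the $\alpha_{ij}$ are constants, so \eqref{eq:normal} is $\SO(n)$-invariant, and
\begin{equation}\label{eq:matching}
\alpha_{ij}>\tfrac12\quad\Longrightarrow\quad\alpha_{ik}=\alpha_{jk}=\tfrac12\ \text{ for all }k\neq i,j.
\end{equation}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:horizontal} to the group $\Gamma$ of diagonal sign matrices. The group $\chi(\Gamma)\cong(\Z/2)^p$ is diagonalized by a matrix in $\SO(p)$. Right multiplication by this matrix conjugates both $\chi$ and $\Theta$, so we may assume $\chi(\Gamma)=\Gamma$. The matrices $\Delta Y^{\ft}-Y\Delta^{\ft}$ span $\oo(n)$, and they do not change when $\Delta$ and $Y$ are multiplied on the right by the same orthogonal matrix. Invariance of \eqref{eq:horizontal} therefore means that the values of $\Theta$ commute with $\Gamma$. Hence $\Theta=0$, and the metric is
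$$\langle P(Y)A,A\rangle+\|B\|_F^2,$$
where $P(Y)$ is a positive-definite operator on $\oo(p)$. Taking $B_1=e_{1i}$ and $B_2=e_{1j}$ in \eqref{eq:Omega} and \eqref{eq:oneill} gives $\langle PZ_{ij},Z_{ij}\rangle\leq\frac43$. This proves the theorem for $p=2$.

Let $p\geq3$. We first show that $P$ is constant. Take $B_1=uv^{\ft}$, with $u\in\R^q$ and $v\in\R^p$, and consider the horizontal geodesic $Y(s)=U\exp(s\omega_1)Y_0$. Its holonomy fields are $Y(s)A$ with $A$ constant. By \eqref{eq:Omega}, the image of $\Omega(\dot Y,\cdot)$ consists of vectors $Y(wv^{\ft}-vw^{\ft})$. So if $\xi\in\oo(p)$ and $\xi v=0$, Lemma \ref{lem:parallel} applies to $N=YP(Y)^{-1}\xi$, and $P^{-1}\xi$ is constant along the geodesic.

Fix $U$ and $u$, and let $T(v)$ be the derivative of $P^{-1}$ in the direction $Y_\perp uv^{\ft}$. It is a symmetric operator on $\oo(p)$, linear in $v$, and $T(v)\xi=0$ whenever $\xi v=0$. Write $T_i$ for its value at the $i$-th basis vector. For distinct $i,j,k$ we have $T_iZ_{jk}=0$ and $(T_i+T_j)(Z_{ik}-Z_{jk})=0$. Hence $\zeta_k:=T_iZ_{ik}$ does not depend on $i\neq k$. By the symmetry of $T_i$ and $T_j$,
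$$\langle\zeta_k,Z_{ik}\rangle=\langle Z_{jk},T_jZ_{ik}\rangle=0,\qquad
\langle\zeta_k,Z_{ij}\rangle=\langle\zeta_j,Z_{ik}\rangle=-\langle\zeta_j,Z_{ki}\rangle.$$
The second identity says that $\langle\zeta_k,Z_{ij}\rangle$ changes sign under a cyclic permutation of the three indices, so it is zero. Thus $\zeta_k=0$ and $T=0$. Rank one matrices span $\R^{q\times p}$, so $P$ is constant along horizontal curves. Any two points are joined by such a curve, because the matrices $\omega_1$ generate $\oo(n)$. Therefore $P$ is constant. The group $\Gamma$ acts on the $Z_{ij}$, $i<j$, by distinct characters, so $PZ_{ij}=2\alpha_{ij}Z_{ij}$ for some constants $\alpha_{ij}$. This proves \eqref{eq:normal}.

For \eqref{eq:matching}, extend $P$ by the identity to $\oo(n)$. Our metric is the quotient by $\SO(q)$ of the left-invariant metric $\langle P\cdot,\cdot\rangle$ on $\SO(n)$. The curvature of the latter is \cite{Puttmann}
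\begin{equation}\label{eq:left}
\begin{split}
\hK(x,y)={}&\tfrac12\langle[Px,y]+[x,Py],[x,y]\rangle-\tfrac34\langle P[x,y],[x,y]\rangle\\
&+\langle\beta(x,y),P^{-1}\beta(x,y)\rangle-\langle\beta(x,x),P^{-1}\beta(y,y)\rangle,
\end{split}
\end{equation}
where $2\beta(x,y)=[x,Py]-[Px,y]$. Following the method of \cite{HT}, we test it on a pair such that $Px$ and $Py$ commute. Take three distinct indices not exceeding $p$, in any order, and call them $1,2,3$. Put
$$a_1=Z_{32},\quad a_2=Z_{13},\quad a_3=Z_{21},\quad b_i=Z_{i,p+1}.$$
Then $[a_i,b_i]=0$, $[a_1,a_2]=[b_1,b_2]=a_3$ and $[a_1,b_2]=[b_1,a_2]=b_3$. Define $w_i$ by $P^{-1}a_i=(1+w_i)a_i$, and let
$$x=(1+w_1)a_1+b_1,\qquad y=(1+w_2)a_2-b_2.$$
With $\sigma=w_1+w_2$, $\delta=w_1-w_2$ and $\mu=w_1w_2$, we find $\beta(x,x)=0$ and
$$[x,y]=(\sigma+\mu)a_3-\delta b_3,\quad [Px,y]+[x,Py]=\sigma a_3-\delta b_3,\quad 2\beta(x,y)=\delta a_3-\sigma b_3.$$
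As $x$, $y$ and $[x,y]$ are orthogonal to $\oo(q)$, formula \eqref{eq:left} also gives the curvature of $\St{p}{n}$ at this pair. It reads
\begin{equation}\label{eq:cubic}
\begin{split}
\hK(x,y)&=\tfrac14w_3\delta^2+\tfrac34\sigma^2+\tfrac12\sigma\mu-\frac{3(\sigma+\mu)^2}{4(1+w_3)}\\
&=w_3W-\sigma\mu-\frac{3(\mu-w_3\sigma)^2}{4(1+w_3)},\qquad W:=w_1^2+w_1w_2+w_2^2.
\end{split}
\end{equation}
Hence $w_3W-\sigma\mu\geq0$. Suppose one of the three coefficients $\alpha_{ij}$ exceeds $\frac12$, and order the indices so that $w_3<0$ is the least $w_i$. If $w_1<0$ or $w_2<0$, say $w_2<0$, then
$$w_3W-\sigma\mu=(w_3-w_2)W+w_2^3<0,$$
which is impossible. So $w_1,w_2\geq0$. Then $w_3W\geq\sigma\mu\geq0$ forces $W=0$, that is, $w_1=w_2=0$. This proves \eqref{eq:matching}.
\end{proof}

When the $w_i$ are equal, \eqref{eq:cubic} is $(1-2\alpha)^3(1+6\alpha)/(32\alpha^3)$, in agreement with the sectional curvature formula of \cite{Nguyen}. The theorem also characterizes the metrics found there.

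\begin{corollary}
Let $3\leq p\leq n-2$. Every admissible metric on $\St{p}{n}$ that is invariant under right multiplication by $\OO(p)$ is equivalent to $\sfg_\alpha$ for some $\alpha\leq\frac12$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:horizontal} with $\Gamma=\OO(p)$. An injective continuous endomorphism of $\OO(p)$ is onto, so the preceding proof gives an $\OO(p)$-invariant metric \eqref{eq:normal}. Invariance under permutation matrices makes all the $\alpha_{ij}$ equal, and \eqref{eq:matching} gives $\alpha\leq\frac12$.
\end{proof}

\section{Volume range}
Let $\sfg_*$ be the metric \eqref{eq:normal} with $\alpha_{2i-1,2i}=\frac23$ for $1\leq i\leq\lfloor p/2\rfloor$, and with $\alpha_{ij}=\frac12$ for all other pairs. For $p=2$ it is $\sfg_{2/3}$.

\begin{theorem}\label{thm:vol}
Let $2\leq p\leq n-2$ and $n\geq5$. As $\sfg$ runs over the admissible, sign-invariant metrics on $\St{p}{n}$, the range of $\vol(\sfg)/\vol(\sfg_{1/2})$ is
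$$\bigl(0,\ (4/3)^{\lfloor p/2\rfloor/2}\bigr].$$
The upper end is attained only by metrics equivalent to $\sfg_*$.
\end{theorem}
\begin{proof}
The volume density of \eqref{eq:normal} with respect to $\sfg_{1/2}$ is $\prod_{i<j}(2\alpha_{ij})^{1/2}$. By Theorem \ref{thm:main}, the pairs $\{i,j\}$ with $2\alpha_{ij}>1$ are disjoint, and each has $2\alpha_{ij}\leq\frac43$. This gives the upper bound. Equality requires $\lfloor p/2\rfloor$ disjoint pairs with $\alpha_{ij}=\frac23$ everywhere, and $\alpha_{ij}=\frac12$ for all other pairs. A signed permutation matrix in $\SO(p)$ carries such a metric to $\sfg_*$.

By \cite[Proposition 2.4]{GZ}, the bi-invariant metric of $\SO(n)$ remains non-negatively curved when it is multiplied by a factor in $(0,\frac43]$ on the abelian subalgebra spanned by the $Z_{2i-1,2i}$. The quotients of these metrics by $\SO(q)$ are admissible and sign-invariant. They include $\sfg_*$, and their volumes fill the interval.
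\end{proof}

Since $\vol(\sfg_\alpha)=(2\alpha)^{p(p-1)/4}\vol(\sfg_{1/2})$, the largest volume is that of $\sfg_\alpha$ at $\alpha=\frac12(4/3)^{1/(p-1)}$ for even $p$, and at $\alpha=\frac12(4/3)^{1/p}$ for odd $p$. These values tend to the threshold $\frac12$ as $p$ grows.

For $p=2$ the fibres of $\sfg_\alpha$ are circles of length $2\pi\sqrt{2\alpha}$, and we have a sharp bound that assumes no symmetry.

\begin{proposition}\label{prop:p2}
Let $n\geq5$, and let $\sfg$ be any admissible metric on $\St{2}{n}$. The harmonic mean over $\Gr{2}{n}$ of the fibre length $\ell$ is at most $4\pi/\sqrt3$. Equality holds if and only if $\sfg$ is equivalent to $\sfg_{2/3}$.
\end{proposition}
\begin{proof}
Use Proposition \ref{prop:horizontal} with $\Gamma$ trivial. Write $2\Theta=\langle C,\cdot\rangle Z_{12}$ with $C\in\oo(n)$, and put $c=U^{\ft}CU$. For $B_1=e_{11}$ and $B_2=\lambda e_{12}+\mu e_{21}$ we have $[\omega_1,\omega_2]=-\lambda Z_{12}-\mu Z_{34}$. By \eqref{eq:oneill} and \eqref{eq:Omega},
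$$\tfrac34\|YZ_{12}\|_{\sfg}^2\bigl(\lambda(1+c_{12})+\mu c_{34}\bigr)^2\leq\lambda^2+\mu^2.$$
The entries $c_{12}$ and $c_{34}$ do not change when $Y$ runs over its fibre with $Y_\perp$ fixed. Optimizing in $\lambda,\mu$ and integrating over the fibre gives
$$\frac{4\pi}{\sqrt3\,\ell}\geq\sqrt{(1+c_{12})^2+c_{34}^2}\geq1+c_{12}.$$
The mean of $c_{12}$ over $U\in\SO(n)$ is zero, which proves the bound. In case of equality, $c_{34}=0$ for all $U$, so $C=0$, and then $\|YZ_{12}\|_{\sfg}^2=\frac43$ everywhere.
\end{proof}

\begin{remark}
Theorem \ref{thm:vol} can fail when $p=n-1$. Using quaternions, identify $S^3\times\SO(3)$ with $\St{3}{4}$ by $(x,Q)\mapsto(ix|jx|kx)Q$. The product of the unit sphere with any bi-invariant metric is admissible and $\OO(3)$-invariant, so the volume is unbounded.
\end{remark}

\begin{remark}
Sign-invariance cannot be dropped from Theorem \ref{thm:main}. Take nonzero $Z\in\oo(p)$ and $C\in\oo(n)$ with $\|C\|^2\leq\frac14$, and consider the dual metric
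$$\sfg_{1/2}^{-1}-(CY)^{\otimes2}+(CY+YZ)^{\otimes2}.$$
The first two terms are the quotient of a right-invariant Grove--Ziller metric on $\SO(n)$. The third is a Cheeger deformation \cite{Cheeger} along a Killing field of that quotient. So the curvature is non-negative. The last two terms cancel on $\Gr{p}{n}$, so the metric is admissible. Its horizontal space is \eqref{eq:horizontal} with $\Theta=\langle C,\cdot\rangle Z$. By \eqref{eq:Omega}, $\Omega$ is nonzero on some pair with $[\omega_1,\omega_2]\in\oo(q)$. This never happens for a metric equivalent to \eqref{eq:normal}.
\end{remark}

\section{Submersions onto symmetric spaces of higher rank}\label{sec:symmetric}
Let $\rB=\ttG/\ttK$ be a compact, simply connected, irreducible symmetric space of rank at least two. We take $\ttG$ to be the universal cover of the identity component of its isometry group, so $\ttG$ and $\ttK$ are compact and connected. Let $o$ be the base point and $\frg=\frk\oplus\frp$ the Cartan decomposition. The twisted current algebra is
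$$\frL=\frk\oplus t\frp\oplus t^2\frk\oplus t^3\frp\oplus\cdots\subset\frg[t].$$
It is generated as a Lie algebra by $\frk\oplus t\frp$. It is also a free module of rank $\dim\frg$ over $\R[\tau]$, where $\tau=t^2$.

Let $\varpi:\rM\to\rB$ be a submersion with a connection, that is, a distribution complementary to the fibres. We call the connection \emph{flat on flats} if $\Omega$ vanishes on the lifts of all zero curvature planes of $\rB$. Form the pullback
$$\widetilde{\rM}=\{(a,x)\in\ttG\times\rM : a\ttK=\varpi(x)\},$$
on which $\ttK$ acts by $(a,x)k=(ak,x)$, with quotient $\rM$. For $X\in\frg$, let $\hat X$ be the horizontal lift to $\widetilde{\rM}$ of the left-invariant field $X$, for the pulled back connection. The fields $\hat\xi$ with $\xi\in\frk$ generate the action of $\ttK$, and $[\hat\xi,\hat X]=\widehat{[\xi,X]}$. For $X_1,X_2\in\frp$, the difference $[\hat X_1,\hat X_2]-\widehat{[X_1,X_2]}$ is the corresponding value of $\Omega$.

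If the connection is flat on flats, commuting elements of $\frp$ thus have commuting lifts. Lemma \ref{lem:presentation} then gives a homomorphism $\phi$ from $\frL$ to the vector fields on $\widetilde{\rM}$, with
$$\phi(\xi)=\hat\xi\quad(\xi\in\frk),\qquad\phi(tX)=\hat X\quad(X\in\frp).$$
The field $\phi(\omega)$ projects to the left-invariant field $\omega|_{t=1}$ on $\ttG$. We say the connection has \emph{finite type} if $\phi(f\frL)=0$ for some nonzero $f\in\R[\tau]$.

\begin{proposition}\label{prop:finite}
The following connections over $\rB$ have finite type:
\begin{enumerate}
\item a principal connection that is flat on flats;
\item the horizontal distribution of a Riemannian submersion from a closed non-negatively curved manifold.
\end{enumerate}
\end{proposition}
\begin{proof}
For item 1, take $f$ and $O\subset\widetilde{\rM}$ from Lemma \ref{lem:orbit}. The fields $\hat X$ are complete and their flows preserve $O$, so $O$ meets every fibre of $\widetilde{\rM}\to\ttG$. The fields in $\phi(f\frL)$ vanish on $O$ and are invariant under the structure group. Hence they vanish everywhere.

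For item 2, the connection is flat on flats by \eqref{eq:oneill}. Take $L$ from Lemma \ref{lem:leaf}, of codimension $k$, and let $\rP$ be the orthonormal frame bundle of $\nu L$ (so $\rP=L$ if $k=0$). Give $\rP\to\rB$ the connection that lifts a curve horizontally to $L$ and then transports frames by the normal connection. For $z\in\R^k$, define
$$E_z:\rP\to\rM,\qquad E_z(v_1,\dots,v_k)=\exp\Bigl(\sum z_iv_i\Bigr).$$
By Lemma \ref{lem:leaf}, these maps cover the identity of $\rB$ and preserve the connections, and the union of their images is dense. Since $\exp$ is an immersion near the zero section, no nonzero tangent vector of $\rP$ is killed by all the $dE_z$. So the connection on $\rP$ is also flat on flats.

Apply Lemma \ref{lem:orbit} to $\widetilde{\rP}$. The flows of the $\hat X$ are complete. They act transitively on $\widetilde L$, because $L$ is a dual leaf and $\ttK$ is connected. Thus $O$ meets every fibre of $\widetilde{\rP}\to\widetilde L$, and by $\OO(k)$-invariance $f\frL$ acts trivially on $\widetilde{\rP}$. The maps $\mathrm{id}\times E_z$ intertwine the two actions of $\frL$. Hence $\phi(f\frL)$ vanishes on a dense subset of $\widetilde{\rM}$, and so everywhere.
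\end{proof}

\begin{theorem}\label{thm:hom}
Let $\rB=\ttG/\ttK$ be a compact, simply connected, irreducible symmetric space of rank at least two, with $\ttG$ as above.
\begin{enumerate}
\item If $\varpi:\rM\to\rB$ is a Riemannian submersion from a closed manifold of non-negative sectional curvature, then $\ttK$ acts smoothly on $F=\varpi^{-1}(o)$, and $\rM\cong\ttG\times_{\ttK}F$ as smooth bundles over $\rB$.
\item A principal bundle over $\rB$ with compact structure group $\mathtt{H}$ that carries a principal connection flat on flats is associated to $\ttG\to\rB$ by a homomorphism $\ttK\to\mathtt{H}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $\widetilde{\rM}$ is compact, and $\phi$ factors through $\bar{\frL}=\frL/f\frL$ for some $f\neq0$. Projecting to $\ttG$ shows $f(1)=0$. Write $f=(\tau-1)^mf_0$ with $f_0(1)\neq0$. Let $e\in\R[\tau]/(f)$ be the idempotent equal to $1$ modulo $(\tau-1)^m$ and to $0$ modulo $f_0$. Let $r$ be $e$ times the Taylor series of $\tau^{-1/2}$ at $\tau=1$. This is a finite sum, and $r^2\tau=e$. Then
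\begin{equation}\label{eq:j}
j(\xi+X)=e\xi+r\,tX\qquad(\xi\in\frk,\ X\in\frp)
\end{equation}
is a homomorphism $\frg\to\bar{\frL}$, and $\phi(j(\omega))$ projects to the left-invariant field $\omega$.

As $\ttG$ is simply connected, $\phi\circ j$ integrates to a right action of $\ttG$ on $\widetilde{\rM}$ that covers the right translations. This identifies $\widetilde{\rM}$ with $\ttG\times F$, and $\phi(j(\omega))$ with the field $\omega$ on the first factor. The elements of $(1-e)\bar{\frL}$ vanish at $t=1$ and commute with $j(\frg)$. They therefore act by vector fields on $F$ that do not depend on the first factor. For $\xi\in\frk$ we have $\xi=j(\xi)+(1-e)\xi$. So the connected group $\ttK$ acts on $\ttG\times F$ by
$$(a,y)k=(ak,k^{-1}y),$$
for a smooth action on $F$. Taking the quotient proves item 1.

In item 2, all these actions commute with $\mathtt{H}$. Hence $\ttK$ acts on $F\cong\mathtt{H}$ by left translations, through a homomorphism.
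\end{proof}

\begin{corollary}\label{cor:soul}
Let $\rB$ be as in Theorem \ref{thm:hom}. A vector bundle over $\rB$ is the normal bundle of a soul isometric to $\rB$, in some complete non-negatively curved manifold, if and only if it is isomorphic to $\ttG\times_{\ttK}\R^k$ for an orthogonal representation of $\ttK$.
\end{corollary}
\begin{proof}
The quotient metric on $\ttG\times_{\ttK}\R^k$ is non-negatively curved with soul $\rB$, as is well known \cite{CG}. Conversely, by Perelman's theorem \cite{Perelman}, the nearest point projection of a tubular neighbourhood onto the soul is a Riemannian submersion, whose horizontal curves are the exponentials of parallel normal fields. By \eqref{eq:oneill}, the normal connection is flat on flats. Apply item 2 of the theorem to its orthonormal frame bundle.
\end{proof}

We now return to the Stiefel manifold. For $2\leq p\leq n-2$ and $n\geq5$, the space $\Gr{p}{n}$ is simply connected and irreducible, of rank $\min(p,q)\geq2$. Here $\ttG=\Spin(n)$, acting on matrices through $\SO(n)$, and $\ttK$ is the preimage of $\SO(p)\times\SO(q)$. We write $k_1$ for the $\SO(p)$-component of $k\in\ttK$.

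\begin{proof}[Proof of Proposition \ref{prop:horizontal}]
Theorem \ref{thm:hom} gives a left action $\star$ of $\ttG$ on $\rM=\St{p}{n}$ that covers the usual action on $\Gr{p}{n}$. We first identify it. Fix $y\in F$. There is a smooth map $\kappa:\ttG\to\SO(p)$ with
$$a\star y=aY_0\kappa(a)^{-1}.$$
If $k\in\ttK$ fixes $y$, then $\kappa(ak)=\kappa(a)k_1$. By Lemma \ref{lem:circle}, $k_1=I_p$ on every circle subgroup of the stabilizer of $y$. So the Lie algebra of the stabilizer lies in $\oo(q)$. Its codimension in $\frk$ is at most $\dim F=\dim\oo(p)$, so it equals $\oo(q)$.

As $q\geq2$, the preimage of $\SO(q)$ in $\ttG$ is connected, and $\St{p}{n}$ is simply connected. Hence $\Phi(aY_0)=a\star y$ is a well-defined covering of $\St{p}{n}$ by itself, and is a diffeomorphism with $\varpi\circ\Phi=\varpi$. It carries the usual action to $\star$.

Next let $Q\in\Gamma$. Right multiplication $R_Q$ preserves the horizontal distribution. It covers the identity or the reversal of orientation, and both have the form $a\ttK\mapsto aw\ttK$ with $w$ normalizing $\ttK$. The lift $(a,x)\mapsto(aw,xQ)$ carries $\phi(\omega)$ to $\phi(\Ad_{w^{-1}}\omega)$. By \eqref{eq:j} it permutes the slices $\ttG\times\{y'\}$, so $R_Q$ commutes with $\star$. Thus $\Phi^{-1}R_Q\Phi$ commutes with $\SO(n)$. The fixed point set of $\SO(q)$ is $Y_0\OO(p)$, so this map is $R_{\chi(Q)}$ for a unique $\chi(Q)\in\OO(p)$. The map $\chi$ is an injective continuous homomorphism. From now on we replace $\sfg$ by $\Phi^*\sfg$.

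We have $\widetilde{\rM}=\ttG\times\SO(p)$, mapping to $\rM$ by $(a,Q)\mapsto aY_0Q$, and $\ttK$ acts by $(a,Q)k=(ak,k_1^{-1}Q)$. Therefore $\phi((1-e)\oo(q))=0$, while $\phi((1-e)\oo(p))$ consists of all right-invariant fields on $\SO(p)$. From $[\oo(q),\frp]=\frp$ we get
\begin{equation}\label{eq:rest}
\phi((1-e)t\frp)=0.
\end{equation}

Through $j$, the ideal $e\bar{\frL}$ is $\frg\otimes\R[\tau]/(\tau-1)^m$. So $\frn=(\tau-1)e\bar{\frL}$ is nilpotent, with $[\frn,\frn]=(\tau-1)^2e\bar{\frL}$. The fields in $\phi(\frn)$ are tangent to the fibres $\{a\}\times\SO(p)$. They commute with $\phi((1-e)\oo(p))$, so they are left-invariant on each fibre. A nilpotent subalgebra of $\oo(p)$ is abelian, hence $\phi([\frn,\frn])=0$. For $\omega\in\frg$, write
$$\phi\bigl(\tfrac12(\tau-1)j(\omega)\bigr)=(0,Q\,h_\omega(a)),\qquad h_\omega:\ttG\to\oo(p).$$
Bracketing with $j(\omega')$ shows that the derivative of $h_\omega$ along the left-invariant field $\omega'$ is $h_{[\omega',\omega]}$. Therefore $h_\omega(a)=\Theta(\Ad_a\omega)$, where $\Theta(\omega)=h_\omega(1)$ has abelian image. For $X\in\frp$,
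$$e\,tX=r\tau\,j(X)\equiv j(X)+\tfrac12(\tau-1)j(X)\pmod{[\frn,\frn]}.$$
Together with \eqref{eq:rest} this gives
$$\hat X=\bigl(aX,\ Q\,\Theta(\Ad_aX)\bigr),\qquad
[\hat X_1,\hat X_2]=\bigl(a[X_1,X_2],\ 2Q\,\Theta(\Ad_a[X_1,X_2])\bigr).$$
The second formula follows from the first for any $\Theta$ with abelian image. At $Y=aY_0Q$, the matrix $\Delta=aXY_0Q$ satisfies $\Delta Y^{\ft}-Y\Delta^{\ft}=\Ad_aX$. So the first formula projects to \eqref{eq:horizontal}, and the second, at $Q=I_p$, to \eqref{eq:Omega}.
\end{proof}

\section{Discussion}
For $2\leq p\leq n-2$ and $n\geq5$, we have found exactly how far the thresholds of \cite{Nguyen} can be improved in volume among admissible, sign-invariant metrics. There is no gain for $p=2$, and the gain for $p\geq3$ is the factor $(4/3)^{\lfloor p/2\rfloor/2}$. We do not know whether the volume bound holds without sign-invariance. The conditions in Theorem \ref{thm:main} are necessary for non-negative curvature, and we do not claim they are sufficient.

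Our arguments need the flats of the symmetric metric on the base. In particular, Corollary \ref{cor:soul} does not exclude non-negative curvature on other vector bundles when the soul carries a different metric. Theorem \ref{thm:hom} applies to complex and quaternionic Grassmannians of rank at least two, and may lead to similar volume bounds for the Stiefel manifolds over them.

\appendix
\section{A few algebraic and topological lemmas}
We keep the notation of Section \ref{sec:symmetric}. The first lemma combines Simons' holonomy theorem with the known presentation of affine Kac--Moody algebras. Its second half could also be read from the homology computation of Garland and Lepowsky \cite{GL}.

\begin{lemma}\label{lem:presentation}
Let $X\mapsto\hat X$ be a linear map from $\frg$ to a real Lie algebra. Assume $[\hat\xi,\hat X]=\widehat{[\xi,X]}$ for $\xi\in\frk$ and $X\in\frg$, and $[\hat X_1,\hat X_2]=0$ for commuting $X_1,X_2\in\frp$. Then $\xi\mapsto\hat\xi$, $tX\mapsto\hat X$ extends to a homomorphism on $\frL$.
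\end{lemma}
\begin{proof}
We first show that the bivectors $X_1\wedge X_2$ with $[X_1,X_2]=0$ span the kernel of the bracket $\Lambda^2\frp\to\frk$. Identify $\Lambda^2\frp$ with the antisymmetric operators on $\frp$. The orthogonal complement of the kernel is $\ad\frk$. An operator $S$ orthogonal to all commuting bivectors satisfies $SX\in[\frk,X]$ for all $X$, because $[\frk,X]^\perp$ is the centralizer of $X$ in $\frp$. So $\exp(\R S)$ lies in the identity component $\ttK'$ of the group of orthogonal maps preserving every $\ttK$-orbit.

The compact group $\ttK'$ acts irreducibly, and its Lie algebra contains the values of the curvature tensor $R$ of $\rB$. It is not transitive on the unit sphere, as the rank is at least two. Simons' theorem \cite{Simons} states that under these conditions $\ttK'$ fixes $R$. Hence $\ttK'$ consists of differentials of isometries of $\rB$ fixing $o$, and $S\in\ad\frk$, as required.

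Let $\mathfrak f$ be the graded Lie algebra generated by $\frp$ in degree one, subject only to the relations that commuting elements commute. The given map extends to $\frk\ltimes\mathfrak f$. We have just shown that the natural graded homomorphism $\epsilon:\frk\ltimes\mathfrak f\to\frL$ is bijective in degrees at most two. It remains to show that it is bijective in all degrees, and for this we complexify.

We use the following facts from \cite[Theorems 7.4, 8.3, 8.5, 8.6 and 9.11]{Kac}. The sum $\frn_+$ of the positive degree part of $\frL_{\C}$ and the nilradical of a Borel subalgebra of $[\frk,\frk]_{\C}$ is the positive part of an affine Kac--Moody algebra. Let $X_N^{(\nu)}$ be its type, $(a_{ij})$ its Cartan matrix and $a_i$ the labels of its diagram. Then $\frn_+$ has generators $e_i$, of degrees $s_i\in\{0,1\}$, with defining relations
$$(\ad e_i)^{1-a_{ij}}e_j=0\qquad(i\neq j).$$
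If $\frg$ is simple, then $\nu\sum a_is_i=2$. If $\rB$ is a group, then $\frL=\frk[t]$, $\nu=1$, and only the affine node has $s_i=1$.

The displayed relation has degree $(1-a_{ij})s_i+s_j$. This exceeds two only if two adjacent nodes have degree one, or if $s_i=1$ and $a_{ij}\leq-2$. In the diagrams of \cite[Tables Aff 1 and Aff 2]{Kac} this happens in the following cases only.
\begin{center}
\begin{tabular}{lll}
\hline
diagram & nodes of degree one & $\rB$\\
\hline
$A_l^{(1)}$ & two adjacent nodes & $\C P^l$\\
$A_1^{(1)}$ & one node (group case) & $S^3$\\
$B_l^{(1)}$ & the short node & $S^{2l}$\\
$C_l^{(1)}$ & a neighbour of an end node & $\mathbb{H}P^{l-1}$\\
$D_{l+1}^{(2)}$ & an end node & $S^{2l+1}$\\
\hline
\end{tabular}
\end{center}
Indeed, in all other diagrams the short end of a multiple edge has $\nu a_i>2$, and two nodes of label one in an untwisted diagram are adjacent only in type $A$.

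All spaces in the table have rank one. So in our case all the relations have degree at most two, and the elements $\epsilon^{-1}(e_i)$ satisfy them. We obtain a graded homomorphism $\psi:\frn_+\to(\frk\ltimes\mathfrak f)_{\C}$ with $\epsilon\psi=\mathrm{id}$. Its image contains the degree one part, hence all of $\mathfrak f_{\C}$. Thus $\epsilon$ is bijective.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let $\phi$ be a homomorphism from $\frL$ to the smooth vector fields on a manifold $\mathcal N$. There are a nonzero $f\in\R[\tau]$ and a nonempty set $O\subset\mathcal N$ such that $\phi(f\frL)$ vanishes on $O$, and every integral curve of a field in $\phi(\frL)$ that meets $O$ stays in $O$.
\end{lemma}
\begin{proof}
For $x\in\mathcal N$, let $I_x$ be the ideal of all $f\in\R[\tau]$ such that $\phi(f\frL)$ vanishes at $x$. We first bound its codimension independently of $x$. Let $\frs_0\subset\frL$ be the subalgebra of elements whose fields vanish at $x$, and put
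$$\frs_{i+1}=\{\omega\in\frs_i:[\omega,\frL]\subset\frs_i\}.$$
This is the kernel of the representation of $\frs_i$ on $\frL/\frs_i$. The codimensions $n_i$ of the subalgebras $\frs_i$ thus satisfy $n_0\leq\dim\mathcal N$ and $n_{i+1}\leq n_i+n_i^2$. With $D=\dim\frg$, choose a nonzero $\omega\in\frs_D$ of degree at most $n_D$.

Let $W_1=[\frL,\omega]$ and $W_{i+1}=W_i+[\frL,W_i]$. These are $\R[\tau]$-submodules, and $W_D\subset\frs_0$. The Lie algebra $\frL\otimes_{\R[\tau]}\R(\tau)$ is simple. Indeed, it is $\frk\otimes\R(t)$ in the group case, and otherwise it becomes $\frg\otimes\R(t)$ after extending scalars. Hence $W_1\neq0$, and the rank of $W_i$ increases strictly until it reaches $D$. So $W_D$ has rank $D$. It is generated by iterated brackets of $\omega$ with at most $D$ elements of $\frk\oplus t\frp$. The determinant of $D$ independent generators is a nonzero polynomial $f$ of bounded degree with $f\frL\subset W_D$. This proves the bound.

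Let $d$ be the largest codimension of the ideals $I_x$. It is attained exactly where the linear maps
$$\lambda_i(x):\omega\mapsto\phi(\tau^i\omega)(x),\qquad0\leq i<d,$$
are independent. This is an open set, and on it
$$\phi(\tau^d\omega)=\sum_{i<d}c_i\,\phi(\tau^i\omega)\qquad\text{for all }\omega\in\frL,$$
with functions $c_i$ that are smooth by Cramer's rule. Bracket this identity with $\phi(\eta)$, where $\eta\in\frL$, and subtract the same identity for $[\eta,\omega]$. We get $\sum(\phi(\eta)c_i)\lambda_i=0$, so $\phi(\eta)c_i=0$. Hence $I_x=(\tau^d-\sum c_i(x)\tau^i)$ is constant along integral curves in this open set.

Fix one of these ideals $(f)$, and let $O=\{x:I_x=(f)\}$. On an integral curve $x(s)$ of $\phi(\eta)$, the set of $s$ with $x(s)\in O$ is open. To see that it is closed, suppose it contains $[0,s_1)$. Then $\phi(f\frL)$ vanishes at $x(s)$ for $0\leq s\leq s_1$. Evaluating at $x(s)$ and pulling back by the flow defines linear maps
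$$\mu_s:\frL/f\frL\to T_{x(0)}\mathcal N,\qquad \mu_s'=\mu_s\circ\ad\eta.$$
Thus $\mu_{s_1}=\mu_0\circ\exp(s_1\ad\eta)$. The last factor is invertible and $\R[\tau]$-linear, so $I_{x(s_1)}=I_{x(0)}$.
\end{proof}

In the last lemma, $\ttG=\Spin(n)$ and $\ttK$ is the preimage of $\SO(p)\times\SO(q)$. The proof uses Bott's generating variety \cite{Bott} for the loop space of $\ttG$.

\begin{lemma}\label{lem:circle}
Let $2\leq p\leq n-2$ and $n\geq5$, and let $S\subset\ttK$ be a circle subgroup. If a continuous map $\kappa:\ttG\to\SO(p)$ satisfies $\kappa(ak)=\kappa(a)k_1$ for all $k\in S$, then $k_1=I_p$ for all $k\in S$.
\end{lemma}
\begin{proof}
Regard $\kappa$ and the covering $\iota:\ttG\to\SO(n)$ as maps to $\SU(n)$. Let $x_{2i+1}\in H^{2i+1}(\SU(n);\mathbb Q)$ be the components of the odd Chern character. They are primitive classes. The group $\ttG$ is $2$-connected and $\iota^*x_3$ spans $H^3(\ttG;\mathbb Q)$, so $\kappa^*x_3=c\,\iota^*x_3$ for a rational number $c$.

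Both maps are $S$-equivariant, for the right actions on $\SU(n)$ given by the representations $\C^p$ and $\C^n$ of $S$. In each of the two associated $\SU(n)$-bundles over the classifying space of $S$, the class $x_3$ transgresses to $\ch_2$ of the representation, up to a universal sign. Naturality of transgression gives $\ch_2(\C^p)=c\ch_2(\C^n)$. So $c$ is the sum of the squared weights of $S$ on $\C^p$, divided by that sum on $\C^n$. In particular $0\leq c\leq1$, and we have to show $c=0$.

Put $m=\lfloor(n-1)/2\rfloor\geq2$. Then $p\leq2m$, so $\SO(p)$ has no nonzero primitive rational class of degree $4m-1$. Hence $\kappa^*x_{4m-1}=0$.

Let $\cQ$ be the manifold of oriented planes in $\R^{2m+1}\subset\R^n$, a complex quadric of dimension $2m-1$. The Chern class $h$ of its tautological line bundle $\mathcal L$ generates $H^2(\cQ;\Z)$. Let $R_\Pi(\theta)$ be the rotation by $\theta$ in the plane $\Pi$, and fix $\Pi_0\in\cQ$. The map $(\theta,\Pi)\mapsto R_\Pi(\theta)R_{\Pi_0}(-\theta)$ lifts to a map $b:S^1\times\cQ\to\ttG$.

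Any map $u:S^1\times\cQ\to\SU(n)$ defines a class $\zeta_u\in K^1(S^1\times\cQ)\cong K^0(\cQ)$, with $\ch_i\zeta_u=\int_{S^1}u^*x_{2i+1}$. The rotation $R_\Pi(\theta)$ acts by $e^{\pm\sqrt{-1}\theta}$ on $\mathcal L^{\pm1}$ and trivially on their complement. So, with a suitable orientation of $S^1$, we have $\zeta_{\iota b}=\mathcal L-\mathcal L^{-1}$. Therefore $\zeta=\zeta_{\kappa b}$ satisfies
$$\ch_1\zeta=2c\,h,\qquad\ch_{2m-1}\zeta=0.$$
The first equation shows that $2c$ is an integer.

The branched double cover $\cQ\to\C P^{2m-1}$ induces an isomorphism in cohomology with coefficients in $\Z[\frac12]$, and hence in $K$-theory with $2$ inverted. So $\zeta=\sum_l\gamma_l\mathcal L^l$ with $\gamma_l\in\Z[\frac12]$. The two equations become
$$\sum_l\gamma_l\,l=2c,\qquad\sum_l\gamma_l\,l^{2m-1}=0.$$
Since $l^{2m-1}\equiv l\pmod3$, the integer $2c$ is divisible by $3$. As $0\leq2c\leq2$, we conclude that $c=0$.
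\end{proof}

\end{document}
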